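# Direct Tokenisation is Nearly as Hard as Exhaustive Search, Unless SETH Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Assuming the strong exponential time hypothesis (SETH), we determine the worst-case cost, up to lower-order terms in the exponent, of finding a compression-optimal tokeniser with $K$ subwords for a binary dataset of $n$ characters. For *direct* tokenisation with large fixed $K$, the best exponent of $n$ lies between $2K-O(K^{2/3})$ and $2K+1$, so trying every vocabulary is nearly optimal. For *bottom-up* and *hybrid* tokenisation, we reduce the search from about $(K!)^2$ merge sequences to $K!\,2^{O(K)}$, and show that SETH rules out time $(K!)^{1-\varepsilon}\mathrm{poly}(n)$. The bottom-up bound holds even if the optimal merges are given and only their order is missing.

## 1 Introduction

A tokeniser determines how many symbols a language model must process, and it is often chosen to make this number small. Whittington et al. (2025) proved that making this choice optimally is NP-complete. They did so for **direct tokenisation**, which selects $K$ subwords, and for **bottom-up tokenisation**, which selects a sequence of $K$ merges. They also considered a **hybrid** of the two.

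Their proofs of membership in NP give exact algorithms: check every certificate. A dataset with $n$ characters has up to about $n^2$ substrings, and thus about $n^{2K}$ vocabularies. Over a binary alphabet there are about $(K!)^2$ merge sequences. NP-hardness says little about how much of this search is needed, and both counts look wasteful. Substrings fall into only $O(n)$ classes according to where their occurrences start, which suggests that $n^K$ vocabularies might be enough. Likewise, many orders of the same merges define the same tokeniser.

In this paper, we settle how far each search can be improved, assuming the **strong exponential time hypothesis** (SETH). The table gives our results for binary datasets.

| Variant | Exhaustive search | Achievable time | Ruled out under SETH |
|---|---|---|---|
| Direct (large fixed $K$) | $n^{2K}$ vocabularies | $O(n^{2K+1})$ | $O(n^{2K-cK^{2/3}})$, for a constant $c$ |
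| Bottom-up | $((K+1)!)^2$ sequences | $K!\,2^{O(K)}\,n$ | $(K!)^{1-\varepsilon}\,\mathrm{poly}(n)$ |
| Hybrid | $((K+1)!)^2$ sequences | $K!\,2^{O(K)}\,n$ | $(K!)^{1-\varepsilon}\,\mathrm{poly}(n)$ |

For direct tokenisation, almost the whole search is needed, because *each end* of a subword can encode nearly $\log n$ bits of a hard problem. Tolerating a small error does not help: for large fixed $K$, SETH also rules out time $O(n^{(2-\varepsilon)K})$ for approximating the compressed length within $1+\Omega(\varepsilon^2)$.

For merges, the search can be cut to roughly its square root and, under SETH, no further. Whittington et al. remark that their hardness proof does not depend on the order of the merges. We show that the order alone accounts for the full exponent.

## 2 How Fast Can a Tokeniser be Found?

The NP-hardness of tokenisation was also shown by Kozma and Voderholzer (2026) and Lim et al. (2025). Kastreva et al. (2026a) extended it to binary alphabets. There, the compressed length is now known to be NP-hard to approximate within $n^{1-\varepsilon}$ (Ion et al., 2026; Baliga et al., 2026; Kastreva et al., 2026b). These results concern polynomial time with $K$ as part of the input. To our knowledge, no earlier work identifies the optimal exponent in $K$ for any of the three variants.

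On the algorithmic side, Ion et al. (2026) solve binary direct tokenisation in time $2^{O(n\log\log n/\log n)}$. They also give an approximation scheme, on fixed alphabets, for the number of symbols *saved*; our approximation result concerns the number of symbols that *remain*. Zouhar et al. (2023) prune the search over merge sequences by skipping reorderings of non-conflicting merges. Our algorithm rests on the same idea, and we bound the size of the search using the normal form of Cartier and Foata (1969).

Our reductions borrow several tools. Splitting variables into large blocks follows Pătraşcu and Williams (2010), and storing assignments as residues modulo primes goes back to Stockmeyer and Meyer (1973). Forcing subwords through repeated strings is the method of Whittington et al. (2025). Kastreva et al. (2026a) encode letters as runs of zeros, while Ion et al. (2026) and Kastreva et al. (2026b) use long encodings to make single characters useless. Lower bounds of the form $2^{\Omega(K\log K)}$ are known for other problems (Lokshtanov et al., 2018), including ordering problems (Kim and Gonçalves, 2013).

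## 3 Defining the Tokenisation Problems

A **dataset** $\mathcal D$ is a multiset of non-empty strings over an alphabet $\Sigma$. Its size $n$ is the total number of characters, with repeated strings written out and counted. It is **binary** if $\Sigma=\{0,1\}$. A tokeniser segments each string into **subwords**, and its **cost** is the total number of subwords it produces on $\mathcal D$.

A **direct tokeniser** has a vocabulary made of $\Sigma$ and at most $K$ further strings. It segments each string into as few vocabulary items as possible.

A **merge** $\langle x,y\rangle$ has **operands** $x,y$ and **output** $xy$. It scans a segmented string from left to right, joining adjacent subwords $x,y$ into $xy$. We say it **fires** when it makes such a replacement. A **bottom-up tokeniser** starts from single characters and applies at most $K$ merges in order.

A merge sequence is **valid** if each operand is a character or an earlier output. A **hybrid tokeniser** is a direct tokeniser whose additional subwords are the outputs of a valid sequence of at most $K$ merges.

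**Definition 1.** For each variant, the **decision problem** asks, given $\mathcal D$, $K$ and $\delta$, whether some tokeniser has cost at most $\delta$. A **$\rho$-approximation** returns a tokeniser whose cost is at most $\rho$ times the minimum.

Requiring exactly $K$ subwords or merges gives the same minimum, since unused ones can be added. All logarithms are in base two.

## 4 Satisfiability and SETH

We reduce from $k$-SAT, whose instances have $N$ variables and $I$ clauses of at most $k$ literals. We assume that clauses are non-empty, distinct, and mention no variable twice. Thus $I=O(N^k)$.

**Definition 2** (Impagliazzo and Paturi, 2001). **SETH** states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\varepsilon)N})$.

We also use the **sparsification lemma** (Impagliazzo et al., 2001; Impagliazzo and Paturi, 2001). For every $k$ and $\eta>0$ there is a constant $\Delta$ with the following property. In time $2^{\eta N}\mathrm{poly}(N)$, any $k$-SAT instance can be rewritten as a disjunction of at most $2^{\eta N}$ $k$-SAT instances on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.

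Our reductions group variables into **blocks** of some size $\beta$, padding with dummy variables where needed. We identify the assignments of a block with the **values** $0,\dots,2^\beta-1$.

## 5 The Cost of Finding a Direct Tokeniser

**Theorem 1.** For every fixed $K$, direct tokenisation can be solved in time $O(n^{2K+1})$. Under SETH, the following hold even for binary datasets.

1. There is a constant $c$ such that, for every sufficiently large fixed $K$, the decision problem cannot be solved in time $O(n^{2K-cK^{2/3}})$.
2. For every $\varepsilon\in(0,1)$ there is a $\gamma=\Omega(\varepsilon^2)$ such that, for every sufficiently large fixed $K$, no $(1+\gamma)$-approximation runs in time $O(n^{(2-\varepsilon)K})$.

We prove the upper bound in §5.1, and the lower bounds in §5.2 and §5.3.

### 5.1 Exhaustive Search

**Lemma 1.** An optimal direct tokeniser can be found in time $O(Kn^{2K+1})$.

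*Proof.* Only substrings of $\mathcal D$ are useful, so it suffices to try the at most $n^{2K}$ tuples of $K$ substrings. For each tuple, linear-time string matching and a shortest-path computation give its cost in time $O(Kn)$. ∎

### 5.2 Subwords Simulate an Automaton

Let **letters** be positive integers, and let **states** be the integers $1,\dots,Q-1$. A **transition** $(q,w,q')$ moves from state $q$ to state $q'$ while reading a non-empty word $w=w_1\cdots w_r$ of letters. Fix a positive integer $Z$ and let $H=2Z+1$. The transition's **encoding** is the binary string

$$[\![q,w,q']\!]=0^{(Q-q)H}\;1^{w_1}\,0^{QH}\,1^{w_2}\,0^{QH}\cdots 0^{QH}\,1^{w_r}\;0^{q'H}.$$

A state is thus a place at which to cut a run of zeros. Since

$$[\![q,w,p]\!]\,[\![p,w',q']\!]=[\![q,ww',q']\!],$$

any path of transitions from $q$ to $q'$ that reads $w$ gives a segmentation of $[\![q,w,q']\!]$.

We need a converse that allows for single characters. A **trimmed encoding** is obtained from an encoding by deleting between $0$ and $Z$ zeros at each end.

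**Lemma 2.** Take a segmentation of $[\![q,w,q']\!]$ into at most $Z$ subwords. Suppose that an initial part of it consists of single characters and trimmed encodings of transitions $\tau_1,\dots,\tau_r$, in that order. Then:

- **(a)** these single characters are zeros, and $\tau_1,\dots,\tau_r$ form a path from $q$ to some state $p$ that reads a prefix $w'$ of $w$ (with $p=q$ if $r=0$);
- **(b)** if nothing was trimmed and $w'\ne w$, the rest of the string has between $(Q-p)H-Z$ and $(Q-p)H$ leading zeros;
- **(c)** if this part is the whole segmentation, then $w'=w$ and $p=q'$.

The mirrored statements hold for a final part of the segmentation.

*Proof sketch.* The full proof is in App. A. Cuts for different states are at least $H$ apart, and trimming and single characters cannot bridge that distance. ∎

### 5.3 Exhaustive Search is Nearly Optimal under SETH

Our reduction forces a small automaton into the vocabulary and leaves $J$ subwords free. Each free subword must contain its own marker, but it may extend any distance to the left and to the right. The automaton reads these two distances modulo several primes, and each residue gives the value of one block.

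**Reduction 1.** Fix an integer $t\ge1$, let $K_0=2(t+1)(t+4)$, and fix $K=K_0+J$ with $J\geq 1$. Given a $k$-SAT instance, let $\beta=\lceil N/(2Jt)\rceil$. Split the variables into $2Jt$ blocks of size $\beta$, named $(i,\mathrm{left},j)$ and $(i,\mathrm{right},j)$ for $1\le i\le J$ and $1\le j\le t$.

By Bertrand's postulate, choose primes $p_j\in(2^{\beta+j-1},2^{\beta+j}]$ for $1\le j\le t$, and let $p_0=1$. Set

$$\Pi=p_1\cdots p_t,\qquad P=2^{\beta+t+1},\qquad h=2tP+3,\qquad G=2(Jh+1),$$

$$f=2Jt\,2^\beta I\,\big(h+(J+2)G\big),\qquad Z=fG.$$

Note that $2^\beta<\Pi$ and $2\Pi\le P^t$.

The letters are $\mathtt a=1$, $\mathtt b=2$ and $\mathtt e_j=3+j$ for $0\le j\le t$. The states, numbered arbitrarily, are

$$\mathsf{Unsat},\quad \mathsf L_0,\dots,\mathsf L_t,\quad \mathsf{In},\quad \mathsf{Out},\quad \mathsf R_0,\dots,\mathsf R_t,\quad \mathsf{Sat}.$$

For $0\le j\le t$ and $0\le m<t$, the **helper transitions** are:

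- $(q,\mathtt a^{P^m},q)$, $(q,\mathtt b,q)$ and $(q,\mathtt e_j,q)$, for $q\in\{\mathsf{Unsat},\mathsf{Sat}\}$;
- $(q,\mathtt a^{p_jP^m},q)$, for $q\in\{\mathsf L_j,\mathsf R_j\}$;
- $(\mathsf{Unsat},\mathtt e_j,\mathsf L_j)$, $(\mathsf L_j,\mathtt a,\mathsf{In})$, $(\mathsf{Out},\mathtt a,\mathsf R_j)$ and $(\mathsf R_j,\mathtt e_j,\mathsf{Sat})$.

There are $4(t+1)+2t(t+1)+4(t+1)=K_0$ of them.

The $i$th **marker** is the word $M_i=(\mathtt b\,\mathtt a^i\,\mathtt b)^G$. The **probe** for a block and a value $v$ is the word

$$\mathtt e_j\,\mathtt a^{\Pi+1+v}\,M_i\,\mathtt a^{\Pi+1}\,\mathtt e_0\quad\text{for block }(i,\mathrm{left},j),$$

$$\mathtt e_0\,\mathtt a^{\Pi+1}\,M_i\,\mathtt a^{\Pi+1+v}\,\mathtt e_j\quad\text{for block }(i,\mathrm{right},j).$$

For a clause $C$, let $w_C$ concatenate the probes of all block–value pairs that make some literal of $C$ true. There are at most $2Jt\,2^\beta$ such pairs. The dataset consists of:

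- $Z+1$ copies of the encoding of each helper transition;
- $f$ copies of each **anchor** $F_i=[\![\mathsf L_0,\ \mathtt a^{\Pi+1}M_i\,\mathtt a^{\Pi+1},\ \mathsf R_0]\!]$;
- one copy of each **clause string** $[\![\mathsf{Unsat},\ w_C,\ \mathsf{Sat}]\!]$.

We first show that a satisfying assignment gives a good vocabulary.

**Lemma 3.** If the instance is satisfiable, some vocabulary has cost at most $K_0(Z+1)+Z/2$.

*Proof.* Fix a satisfying assignment. By the Chinese remainder theorem, there are $\lambda_i,\rho_i\in[0,\Pi)$ whose residues modulo each $p_j$ are the values of blocks $(i,\mathrm{left},j)$ and $(i,\mathrm{right},j)$, respectively. Take the encodings of the helper transitions and of

$$\tau_i=(\mathsf{In},\ \mathtt a^{\lambda_i}M_i\,\mathtt a^{\rho_i},\ \mathsf{Out}),\qquad 1\le i\le J.$$

The helper strings cost $K_0(Z+1)$.

Let $y<P^t$. Writing $y$ in base $P$ shows that at most $tP$ loops read $\mathtt a^y$ at $\mathsf{Unsat}$ or $\mathsf{Sat}$. If $p_j$ divides $y$, writing $y/p_j$ in base $P$ shows the same at $\mathsf L_j$ and $\mathsf R_j$.

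Anchor $F_i$ is read as follows. Loops at $\mathsf L_0$ read $\mathtt a^{\Pi-\lambda_i}$, one transition moves to $\mathsf{In}$, $\tau_i$ moves to $\mathsf{Out}$, one transition moves to $\mathsf R_0$, and loops read $\mathtt a^{\Pi-\rho_i}$. This takes at most $h$ transitions.

Each $w_C$ contains a probe whose value $v$ agrees with the assignment. Suppose it belongs to block $(i,\mathrm{left},j)$; the other case is symmetric. Then $p_j$ divides $\Pi+v-\lambda_i$. This probe can therefore be read along $\mathsf{Unsat},\mathsf L_j,\mathsf{In},\mathsf{Out},\mathsf R_0,\mathsf{Sat}$ with at most $h+2$ transitions. Read the earlier probes at $\mathsf{Unsat}$ and the later ones at $\mathsf{Sat}$, taking their markers letter by letter. Every probe then takes at most $h+(J+2)G$ transitions, so the clause strings cost at most $f$ in total.

Anchors and clause strings together cost at most $fJh+f=Z/2$. ∎

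The converse holds with some room to spare, which gives us the approximation gap.

**Lemma 4.** If some vocabulary has cost at most $K_0(Z+1)+Z$, the instance is satisfiable.

*Proof sketch.* The full proof, in App. B, has four steps. First, all helper encodings are in the vocabulary. Second, each marker needs its own subword, which exhausts the budget. Third, the anchors force that subword to act as a transition reading $\mathtt a^{\lambda_i}M_i\,\mathtt a^{\rho_i}$. Fourth, a clause string can pass from $\mathsf{Unsat}$ to $\mathsf{Sat}$ only at a probe whose value is the corresponding residue of $\lambda_i$ or $\rho_i$. ∎

**Lemma 5.** Assume SETH, fix $t$ and $K=K_0+J$ as above, and let $1\le e<2Jt/(t+6)$. On binary datasets with budget $K$, no $O(n^e)$-time algorithm solves the decision problem or is a $\big(1+\frac1{2K_0+1}\big)$-approximation.

*Proof.* By Lemmas 3 and 4, the optimum is less than $(K_0+\frac12)(Z+1)$ for satisfiable instances, and at least $(K_0+1)(Z+1)$ otherwise. Either kind of algorithm would thus decide satisfiability.

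We now bound $n$, with constants depending on $K$. We have $h,G=O(P)$, $f=O(IP^2)$ and $Z,H=O(IP^3)$. Each letter takes $O(H)$ characters. Each helper, anchor and probe has $O(P^t)$ letters, and the dataset contains $O(Z)$ of these in total. Hence

$$n=O(ZHP^t)=O(I^2P^{t+6})=O\big(I^2\,2^{N(t+6)/(2Jt)}\big),$$

and the dataset can be written in time $n\cdot\mathrm{poly}(N)$. We would therefore solve $k$-SAT in time $2^{\alpha N}\mathrm{poly}(N)$, where $\alpha=e(t+6)/(2Jt)<1$ does not depend on $k$. This contradicts SETH. ∎

*Proof of Theorem 1.* Lemma 1 gives the upper bound. The threshold in Lemma 5 satisfies

$$\frac{2Jt}{t+6}\ \ge\ 2K-2K_0-\frac{12K}{t}.$$

For item 1, take $t=\lceil K^{1/3}\rceil$, so that both subtracted terms are $O(K^{2/3})$. For item 2, take $t=\lceil24/\varepsilon\rceil$, $\gamma=1/(2K_0+1)$, and any $K>4K_0/\varepsilon$. ∎

Practical methods such as UnigramLM (Kudo, 2018) select their vocabulary from a shortlist of substrings. Theorem 1 limits how short a safe list can be.

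**Corollary 1.** Under SETH, for any $\varepsilon>0$, no polynomial-time algorithm maps every binary dataset and budget $K$ to a list of $O(n^{2-\varepsilon})$ strings that contains an optimal vocabulary.

*Proof.* Searching that list would take time $n^{(2-\varepsilon)K+O(1)}$, which contradicts item 1 for large $K$. ∎

## 6 The Cost of Finding a Bottom-up Tokeniser

**Theorem 2.** If $|\Sigma|=O(K)$, bottom-up tokenisation can be solved in time $K!\,2^{O(K)}\,n$. Under SETH, for every $\varepsilon>0$, its decision problem cannot be solved in time $(K!)^{1-\varepsilon}\,\mathrm{poly}(n)$. This lower bound holds for binary datasets, even if the unordered set of merges of an optimal sequence is given.

We prove the two bounds in §6.1 and §6.2.

### 6.1 Factorial Time Suffices

Call a merge sequence **clean** if it is valid and its outputs are distinct. A merge $\langle x,y\rangle$ **touches** the subwords $x$, $y$ and $xy$. Two merges are **independent** if they touch no common subword.

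A merge acts separately on each maximal stretch of subwords that it touches, replacing it by a non-empty stretch of such subwords. Independent merges therefore commute. Swapping two adjacent independent merges also keeps a sequence clean.

**Lemma 6.** Let $\sigma=|\Sigma|$. An optimal bottom-up or hybrid tokeniser can be found in time $3^{\sigma+3K}(\sigma+K)^K\cdot n\cdot\mathrm{poly}(\sigma+K)$.

*Proof.* We first show that some optimal sequence is clean and outputs only substrings of $\mathcal D$. For hybrid tokenisers, delete each merge whose output repeats an earlier one or is not such a substring.

For bottom-up tokenisers, delete each merge that never fires on $\mathcal D$. The result is valid. Suppose that step $i$ creates an occurrence of $w$. No replacement up to that step crosses either end of this occurrence, so it has been processed exactly as the string $w$ alone would be. Thus $i$ is the step at which the string $w$ becomes one subword. No two steps can then have the same output.

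Now take a clean sequence. Give a merge **level** $1$ if it is independent of all earlier merges. Otherwise, its level is one more than the highest level of an earlier merge from which it is not independent. Sorting by level only swaps independent merges. Merges of equal level are independent, so the tokeniser is determined by the set of merges on each level.

Let $A_0=\Sigma$, and let $A_\ell$ be the set of subwords touched on level $\ell$. Every merge on level $\ell+1$ has an operand in $A_\ell$. For $\ell=0$, validity forces its operands to be characters. For $\ell\ge1$, it shares a subword with an earlier merge of level $\ell$. That subword is not its output, since in a clean sequence no earlier merge touches this output. Choose such an operand as the merge's **handle**. Merges on the same level have distinct handles.

We can now describe the sequence level by level. For each element of $A_\ell$, in lexicographic order, record one of three flags: unused, left handle, or right handle. For each handle, record the other operand by its index among the characters and the outputs described so far. In total there are at most $\sigma+3K$ flags and $K$ indices. After padding, there are thus at most $3^{\sigma+3K}(\sigma+K)^K$ descriptions.

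Decode each description, discarding it if it is malformed or creates a subword longer than $n$. Evaluate the rest on $\mathcal D$ and return the best. ∎

Since $K^K\le K!\,2^{O(K)}$, this proves the upper bound in Theorem 2.

### 6.2 Factorial Time is Necessary under SETH

We use two tools. The first is to **stack** datasets $\mathcal D_1,\dots,\mathcal D_4$ by taking $f_i$ copies of each $\mathcal D_i$. Here $f_4=1$, and $f_i$ is one more than the total length of all copies of the later datasets. Minimising the total cost is then the same as minimising the four costs lexicographically.

The second tool lets us work over a larger set of letters $\Gamma=\{1,\dots,g\}$. Let $\kappa(i)=10^i1$, extended to words by concatenation. Let $\mathcal B=\{10^i,\,10^i1: i\in\Gamma\}$, whose members are built by the **code merges** $\langle10^{i-1},0\rangle$ and $\langle10^i,1\rangle$.

Let $W$ be a set of words over $\Gamma$, each with exactly one factorisation into two members of $\Gamma\cup W$. We identify each word of $W$ with the merge given by this factorisation. An order of $W$ is **complete** if, as a merge sequence over $\Gamma$, it reduces every word of $W$ to one subword.

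**Lemma 7.** Let $K=2g+|W|$. Suppose that a sequence of at most $K$ merges reduces each string of $\mathcal B\cup\kappa(W)$ to one subword. Then it consists of the code merges and the $\kappa$-images of the merges in $W$. It induces a complete order of $W$, and it segments every $\kappa(w)$ as that order segments $w$. Conversely, every complete order arises from such a sequence.

*Proof sketch.* The full proof is in App. C. Each of the $K$ strings can be split in only one way, and the code merges commute to the front. ∎

Our reduction stores the value of a block in the *time* at which one merge is applied. A much smaller set of merges acts as a clock against which these times are read.

**Reduction 2.** Take a $k$-SAT instance in which every variable occurs in at most $\Delta$ clauses, with $N$ sufficiently large. Greedily partition the variables into $k\Delta$ **layers**, so that no clause has two variables in one layer. Let $T=2^\beta$ be the largest power of two that is at most $N/\log^3N$. Split each layer $\ell$ into $B_\ell$ blocks of size $\beta$.

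Each layer $\ell$ has its own letters:

- clock letters $x_{\ell,1},\dots,x_{\ell,T-1}$;
- a set $C_\ell$ of $\lceil\log N\rceil$ letters;
- a set $A_\ell$ containing reference letters $r_{\ell,0},\dots,r_{\ell,T-1}$ and $\lceil B_\ell/|C_\ell|\rceil$ further letters;
- a letter $u_\ell$.

For $c\in C_\ell$ and $a\in A_\ell$, the word $ca$ is a **data pair**. Each block of layer $\ell$ is assigned its own data pair of that layer, with $a$ not a reference letter. The **helper pairs** are

$$x_{\ell,\tau}\,c\quad(c\in C_\ell),\qquad a\,u_\ell\quad(a\in A_\ell),\qquad u_\ell\,x_{\ell',\tau}\quad(\ell<\ell').$$

The set $W$ contains all data and helper pairs, the word $zyz$ for each helper pair $yz$, and the word $u_\ell a u_\ell a u_\ell$ for each $a\in A_\ell$. The reverse of a pair is never a pair, so the longer words factorise only as $z\cdot yz$ and $u_\ell au_\ell\cdot au_\ell$.

A **test** $(d,\tau)$ consists of a data pair $d=ca$ of some layer $\ell$ and an index $1\le\tau<T$. Its word is $x_{\ell,\tau}\,c\,a\,u_\ell$. Given an order of $W$, let $\xi(d,\tau)=1$ if $x_{\ell,\tau}c$ precedes $ca$, and $\xi(d,\tau)=0$ otherwise.

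For $m\ge1$ tests from distinct layers, their **reward word** concatenates their words in increasing order of layer. If it ends in $au$, their **penalty word** is the reward word followed by $auau$.

Now consider a clause. Let $d_i$ be the data pair of the block containing the variable of its $i$th literal. Let $g_i(v)$ be $1$ if value $v$ falsifies that literal, and $0$ otherwise. The clause's polynomial is

$$\prod_i\Big(g_i(0)+\sum_{\tau=1}^{T-1}\big(g_i(\tau)-g_i(\tau-1)\big)\,\xi(d_i,\tau)\Big).\tag{1}$$

Expanding it gives at most $T^k$ terms. Each is a constant, or $\pm1$ times a product of $\xi$'s from distinct layers.

We set $K=2g+|W|$ and stack the following datasets, encoding all words with $\kappa$.

- $\mathcal D_1$ is $\mathcal B\cup\kappa(W)$.
- $\mathcal D_2$ contains the **guard** $wyzyz$ whenever $wy$ is a pair and $yz$ is a helper pair.
- $\mathcal D_3$ contains, for every test $(c\,r_{\ell,v},\tau)$, its reward word if $\tau\le v$ and its penalty word otherwise.
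- $\mathcal D_4$ contains, for every non-constant term of every clause polynomial, the penalty word of its tests if the sign is $+$, and their reward word if the sign is $-$.

Let $\delta_1=K$ and $\delta_2=2|\mathcal D_2|$. Let $\delta_3$ count $2$ for each reward word and $3$ for each penalty word of $\mathcal D_3$. Let $\delta_4$ count $2m+1$ for each word of $\mathcal D_4$ built from $m$ tests, minus the sum of all constant terms. The target is $\delta=\sum_i f_i\delta_i$.

Call a complete order **guarded** if $wy$ precedes $yz$ for every guard $wyzyz$.

**Lemma 8.** Under a complete order, a guard $wyzyz$ costs $2$ if $wy$ precedes $yz$, and $3$ otherwise. Under a guarded order, the reward word of $m$ tests costs $2m+1-\prod\xi$ and their penalty word costs $2m+1+\prod\xi$, where the product ranges over these tests.

*Proof sketch.* The full proof is in App. D. While tests succeed, their letters are paired as $[xc][au]$. The first failed test leaves its $x$ alone and shifts all later pairs by one letter. The final $u$ is then left over, and it can absorb the suffix $auau$. ∎

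We now prove the two directions of the reduction.

**Lemma 9.** If an assignment violates $\nu$ clauses, some sequence of $K$ merges has costs $(\delta_1,\delta_2,\delta_3,\delta_4+\nu)$ on $\mathcal D_1,\dots,\mathcal D_4$.

*Proof.* Give each block's data pair the value of that block. Give each $c\,r_{\ell,v}$ the value $v$, and any remaining data pair the value $0$. For each layer $\ell$ in increasing order, list:

1. all pairs $u_{\ell'}x_{\ell,\tau}$ with $\ell'<\ell$;
2. the layer's data pairs of value $0$;
3. for $\tau=1,\dots,T-1$, all pairs $x_{\ell,\tau}c$, followed by the layer's data pairs of value $\tau$;
4. all pairs $au_\ell$.

Finish with the words of length three, and then those of length five. This order is complete and guarded. Moreover, $\xi(d,\tau)=1$ exactly when $\tau$ is at most the value of $d$. Each factor of Eq. (1) therefore telescopes to $g_i$ of the block's value, so Eq. (1) equals $1$ if the clause is violated and $0$ otherwise. Lemmas 7 and 8 now give the four costs. ∎

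**Lemma 10.** Every optimal sequence consists of the $K$ merges in Lemma 7. Its costs are $(\delta_1,\delta_2,\delta_3,\delta_4+\nu)$, where $\nu$ is the number of clauses violated by some assignment.

*Proof.* An optimal sequence is lexicographically no worse than those in Lemma 9. Its cost on $\mathcal D_1$ is at least $\delta_1$, and hence equals $\delta_1$. Lemma 7 then identifies its merges and gives a complete order.

By Lemma 8, its cost on $\mathcal D_2$ is at least $\delta_2$. It therefore equals $\delta_2$, and the order is guarded. By Lemma 8 again, its cost on $\mathcal D_3$ is at least $\delta_3$, and so equals $\delta_3$. This forces $\xi(c\,r_{\ell,v},\tau)=1$ exactly when $\tau\le v$.

It follows that, for $\tau<\tau'$, the merge $x_{\ell,\tau}c$ precedes $c\,r_{\ell,\tau}$, which precedes $x_{\ell,\tau'}c$. The clock merges of each $c$ thus occur in increasing order. Every data pair $d$ consequently has a value $v$ such that $\xi(d,\tau)=1$ exactly when $\tau\le v$. These values define an assignment, and Eq. (1) telescopes as before. ∎

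*Proof of the lower bound in Theorem 2.* By Lemmas 9 and 10, the optimum is at most $\delta$ exactly when the instance is satisfiable. The reduction can also write down the set of merges used by every optimal sequence.

For fixed $k$ and $\Delta$, the reduction runs in polynomial time. There are $O(N/\log^2N)$ letters and helper pairs, and at most $N/\beta+O(N/\log^2N)$ data pairs. Since $\beta=(1-o(1))\log N$,

$$K\le(1+o(1))\frac{N}{\log N},\qquad K!\le N^K\le2^{(1+o(1))N}.\tag{2}$$

Suppose there were a $(K!)^{1-\varepsilon}\mathrm{poly}(n)$-time algorithm, with $\varepsilon\in(0,1)$. Sparsify a $k$-SAT instance with $\eta=\varepsilon/2$, and apply the reduction and the algorithm to each resulting instance. This solves $k$-SAT in time $2^{(1-\varepsilon/2+o(1))N}$ for every $k$, contradicting SETH. ∎

### 6.3 Hybrid Tokenisation

A hybrid tokeniser does not depend on the order of its merges. The same bound holds nonetheless, with the assignment now stored in the choice of merges.

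**Theorem 3.** If $|\Sigma|=O(K)$, hybrid tokenisation can be solved in time $K!\,2^{O(K)}\,n$. Under SETH, for every $\varepsilon>0$, its decision problem cannot be solved in time $(K!)^{1-\varepsilon}\,\mathrm{poly}(n)$, even for binary datasets.

*Proof.* The upper bound is Lemma 6. The lower bound is proved in App. E. ∎

## 7 Comparing Tokenisation with Compression

Whittington et al. (2025) contrast tokenisers with **straight-line programs** (SLPs). An SLP in Chomsky normal form is a valid merge sequence that builds one whole string, whereas a tokeniser may leave many symbols. Our bounds show that this difference affects the cost of the search.

Hirahara et al. (2024) prove the following (see also Mazor and Pass, 2024). If $n$-bit strings are decoded from $\ell$-bit descriptions in polynomial time, then circuits of size $2^{4\ell/5}\mathrm{poly}(n,\ell)$ find a description of any string that has one.

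The proof of Lemma 6 describes an SLP with at most $K$ merges over $\{0,1\}$ using $\log K!+O(K)$ bits. Whether a binary string has such an SLP can therefore be decided by circuits of size $(K!)^{4/5}\,2^{O(K)}\,\mathrm{poly}(n)$. If SETH also holds against circuits, our reductions exclude circuits of this size for bottom-up and hybrid tokenisation. Under that stronger assumption, choosing the best $K$ merges is strictly harder, in its dependence on $K$, than deciding whether $K$ rules generate a string.

## 8 Conclusion

Under SETH, exhaustive search for direct tokenisers has an optimal exponent up to lower-order terms. Over small alphabets, exhaustive search over merges can be improved to roughly its square root and, under SETH, no further. These are worst-case results: our datasets contain repeated strings, and our direct instances rely on very long subwords. Two questions remain open. One is the exact exponent of direct tokenisation for small $K$. The other is whether a large constant approximation factor allows an exponent substantially below $2K$.

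## A Proof of Lemma 2

We prove (a) by induction on $r$, together with the following invariant. Let $\pi=|[\![q,w',p]\!]|$, or $\pi=0$ if $r=0$. Then the $r$th trimmed encoding, if there is one, ends at a position in $[\pi-Z,\pi]$.

The nearest $1$ to the left of $\pi$, if there is one, is $pH>Z$ positions away. There is a $1$ to the right of $\pi$ exactly when $w'\ne w$, and the nearest is then $(Q-p)H>Z$ positions away. At most $Z$ single characters come next. They are therefore zeros, and they end at a position in $[\pi-Z,\pi+Z]$. If nothing was trimmed, they start at $\pi$ and end in $[\pi,\pi+Z]$, which gives (b).

Suppose they are followed by a trimmed encoding of $(p',v,p'')$. It contains a $1$, so $w'\ne w$. By its position, its number of leading zeros is within $Z$ of $(Q-p)H$. By its definition, this number is within $Z$ of $(Q-p')H$. As $H>2Z$, we get $p'=p$.

This subword begins and ends with a zero, so its runs of ones are the next $|v|$ maximal runs of ones in the string. Hence $w'v$ is a prefix of $w$. The subword has between $p''H-Z$ and $p''H$ trailing zeros, which restores the invariant.

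For (c), every $1$ lies in a trimmed encoding, so $w'=w$. The string ends within $Z$ of $\pi$, so $|q'-p|H\le Z$ and $p=q'$.

Finally, reversing $[\![q,w,q']\!]$ gives $[\![Q-q',w^{\mathrm{rev}},Q-q]\!]$, which proves the mirrored statements. ∎

## B Proof of Lemma 4

Fix a vocabulary of cost at most $K_0(Z+1)+Z$, and an optimal segmentation of each distinct string.

**Step ①.** *All helper encodings are in the vocabulary. Each anchor uses at most $G\le Z$ subwords, and each clause string at most $Z$.*

The helper strings cost at least $K_0(Z+1)$. If one were missing from the vocabulary, its copies would add at least $Z+1$, exceeding the bound. The remaining strings cost at most $Z=fG$ in total, and each anchor appears $f$ times.

**Step ②.** *The other non-character subwords are $s_1,\dots,s_J$, where $s_i$ is used in $F_i$ and occurs in no other anchor.*

Let $z_i=11\,0^{QH}(1\,0^{QH})^i\,11$, which corresponds to the word $\mathtt b\mathtt a^i\mathtt b$. The anchor $F_i$ contains $G$ disjoint copies of $z_i$, but its segmentation has at most $G-1$ cuts. Some subword $s_i$ of this segmentation therefore contains $z_i$.

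No helper encoding contains $z_i$, as each helper reads a single letter or a power of $\mathtt a$. Nor does $F_{i'}$ for $i'\ne i$: its only letters are $\mathtt a$ and $\mathtt b$, and its consecutive $\mathtt b$'s are separated by $0$ or $i'$ letters. Thus $s_1,\dots,s_J$ are distinct and are not helper encodings. Together with the $K_0$ helpers, they exhaust the budget.

**Step ③.** *Each $s_i$ is a trimmed encoding of a transition*

$$\tau_i=(q_i,\ \mathtt a^{\lambda_i}M_i\,\mathtt a^{\rho_i},\ q_i'),\qquad q_i\in\{\mathsf L_0,\mathsf{In}\},\quad q_i'\in\{\mathsf{Out},\mathsf R_0\},\quad \lambda_i,\rho_i\ge0.$$

Before the first use of $s_i$ in $F_i$, there are only characters and untrimmed helper encodings. By Lemma 2(a), these helpers form a path from $\mathsf L_0$. No helper leaves $\mathsf{In}$, so this path reads only $\mathtt a$'s and ends in some $q_i\in\{\mathsf L_0,\mathsf{In}\}$. Since $s_i$ contains a $1$, Lemma 2(b) shows that it has between $(Q-q_i)H-Z$ and $(Q-q_i)H$ leading zeros.

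No helper enters $\mathsf{Out}$. The mirrored argument, applied after the last use of $s_i$, thus shows that $s_i$ has between $q_i'H-Z$ and $q_i'H$ trailing zeros for some $q_i'\in\{\mathsf{Out},\mathsf R_0\}$. As $s_i$ is a substring of $F_i$, it is a trimmed encoding of some transition $\tau_i=(q_i,w_i,q_i')$.

Lemma 2 now applies to the whole segmentation. It gives a path from $\mathsf L_0$ to $\mathsf R_0$, made of helpers and $\tau_i$, that reads $\mathtt a^{\Pi+1}M_i\,\mathtt a^{\Pi+1}$. State $q_i$ cannot be reached from $q_i'$, so the path uses $\tau_i$ exactly once. Its other transitions read only $\mathtt a$'s. Since $M_i$ begins and ends with $\mathtt b$, the word $w_i$ contains all of $M_i$, as claimed.

**Step ④.** *The residues of $\lambda_i$ and $\rho_i$ define a satisfying assignment.*

Give block $(i,\mathrm{left},j)$ the value $\lambda_i\bmod p_j$ if this is less than $2^\beta$, and the value $0$ otherwise. Treat $(i,\mathrm{right},j)$ and $\rho_i$ in the same way.

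Take a clause $C$. By Lemma 2, some path of helpers and transitions $\tau_1,\dots,\tau_J$ reads $w_C$ from $\mathsf{Unsat}$ to $\mathsf{Sat}$. Every transition other than a loop moves forward through the six groups

$$\{\mathsf{Unsat}\},\quad\{\mathsf L_0,\dots,\mathsf L_t\},\quad\{\mathsf{In}\},\quad\{\mathsf{Out}\},\quad\{\mathsf R_0,\dots,\mathsf R_t\},\quad\{\mathsf{Sat}\}.$$

Only the $\tau_i$ pass from the first three groups to the last three, so the path uses exactly one $\tau_i$. It leaves $\mathsf{Unsat}$ for some $\mathsf L_j$ and enters $\mathsf{Sat}$ from some $\mathsf R_{j'}$. From the first of these moves to the second, it reads

$$\mathtt e_j\,\mathtt a^y\,M_i\,\mathtt a^{y'}\,\mathtt e_{j'}$$

for some $y,y'$. The letters $\mathtt e_0,\dots,\mathtt e_t$ occur only at the ends of probes, so this word is one of the probes of $w_C$. Let $v$ be its value.

Suppose it belongs to block $(i,\mathrm{left},j)$, so that $j\ge1$ and $y=\Pi+1+v$. State $\mathsf L_0$ cannot be reached from $\mathsf L_j$, so $q_i=\mathsf{In}$. The path therefore reads $\mathtt a^y$ using loops at $\mathsf L_j$, the transition $(\mathsf L_j,\mathtt a,\mathsf{In})$, and the first $\lambda_i$ letters of $\tau_i$. This gives

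$$\Pi+1+v\equiv1+\lambda_i\pmod{p_j}.$$

As $p_j$ divides $\Pi$ and $v<2^\beta<p_j$, the block has value $v$. The argument for a block $(i,\mathrm{right},j')$ is symmetric. By the definition of $w_C$, this value satisfies $C$. ∎

## C Proof of Lemma 7

Let $\mathcal S=\mathcal B\cup\kappa(W)$. Each of its $K$ members must be the output of a merge that fires. The sequence is therefore clean, its outputs are exactly $\mathcal S$, and each operand is a character or a member of $\mathcal S$.

**Step ①.** *The merges are determined.*

Every member of $\mathcal S$ begins with $10$, but no proper suffix of a member of $\mathcal B$ does. The merge that outputs a member of $\mathcal B$ thus appends one character, and it is a code merge.

Now consider $\kappa(w)$ with $w\in W$. Splitting off its last character leaves a string that contains $11$ and ends in $0$, which is not in $\mathcal S$. Its right operand thus begins with $10$, and so begins at the start of a codeword. Both operands then encode members of $\Gamma\cup W$, and they give the unique factorisation of $w$.

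**Step ②.** *The sequence acts as an order of $W$.*

A code merge is independent of the image of a merge in $W$, unless it outputs one of that merge's operands. In that case it already comes earlier. We may thus move all code merges to the front, keeping the relative order within both kinds.

No code merge crosses a boundary between codewords, as this would join a left operand ending in $1$ to a right operand beginning with $1$. Each codeword is therefore processed as it would be alone, and becomes one subword. The remaining merges act on $\kappa(w)$ as their order of $W$ acts on $w$. By the hypothesis, this order is complete.

For the converse, apply $\langle10^{i-1},0\rangle$ for $i=1,\dots,g$, then all merges $\langle10^i,1\rangle$, and then the image of the given order. ∎

## D Proof of Lemma 8

In a complete order, each merge comes after those that create its operands.

**Step ①.** *Guards.*

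The only words of $W$ occurring in $wyzyz$ are $wy$, $yz$ and $zyz$. If $wy$ precedes $yz$, we obtain $[wy][z][yz]$ and then $[wy][zyz]$. Otherwise we obtain $[w][yz][yz]$, to which no further merge applies.

**Step ②.** *Reward words.*

Write the word as $x_1c_1a_1u_1\cdots x_mc_ma_mu_m$, and let $\xi_i$ be the outcome of its $i$th test. Its letters are distinct, so only pairs can fire. In a guarded order,

$$c_ia_i\ \text{ precedes }\ a_iu_i,\qquad a_iu_i\ \text{ precedes }\ u_ix_{i+1},\qquad u_ix_{i+1}\ \text{ precedes }\ x_{i+1}c_{i+1}.$$

Suppose that $x_i$ is never joined to its left, as is the case for $i=1$.

If $\xi_i=1$, then $x_ic_i$ fires and blocks $c_ia_i$. Next, $a_iu_i$ fires and blocks $u_ix_{i+1}$. The supposition thus holds for $i+1$.

If $\xi_i=0$, then $c_ia_i$ precedes both neighbouring pairs and fires, leaving $x_i$ alone. This blocks $a_iu_i$, so $u_ix_{i+1}$ fires and blocks $x_{i+1}c_{i+1}$. In turn $c_{i+1}a_{i+1}$ fires, whatever $\xi_{i+1}$ is. The pattern continues to the end of the word and leaves $u_m$ alone.

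If all tests succeed, we get $2m$ pairs. Otherwise we get $2m-1$ pairs and two single letters. The cost is thus $2m+1-\prod_i\xi_i$.

**Step ③.** *Penalty words.*

Write $a=a_m$ and $u=u_m$. Since $ua$ is not a pair, the merge $\langle a,u\rangle$ turns the suffix into $[au][au]$. The only longer merges that can fire are $\langle u,au\rangle$ and then $\langle uau,au\rangle$. Both come after $\langle a,u\rangle$, and the only letter of the reward word that they can absorb is $u_m$. They therefore do not affect which pairs fire in Step ②.

If all tests succeed, $u_m$ is joined to its left. The suffix stays as two subwords, and the cost is $2m+2$. Otherwise $u_m$ joins the suffix to form $[uauau]$, and the cost is $2m+1$. ∎

## E Proof of the Lower Bound in Theorem 3

**Reduction 3.** Take a $k$-SAT instance, choose $T=2^\beta$ as in Reduction 2, and split the variables into $J=\lceil N/\beta\rceil$ blocks. The letters $\Gamma$ consist of a letter $u$ and disjoint sets $C$ and $A$, each of size $\lceil\sqrt{JT}\rceil$. Assign each block–value pair its own **candidate** $ca$, with $c\in C$ and $a\in A$. Stack the following datasets, encoding all words with $\kappa$.

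- $\mathcal D_1$ contains $\mathcal B$ and the words $au$, $uu$ and $uc$, for all $a\in A$ and $c\in C$.
- $\mathcal D_2$ contains all candidates.
- $\mathcal D_3$ contains one word $c\,a\,u\,c'a'$ for each unordered pair $\{ca,c'a'\}$ of distinct candidates of the same block.
- $\mathcal D_4$ contains, for each clause and each satisfying choice of values for the $m\le k$ blocks it meets, the word $c_1a_1\,uu\,c_2a_2\,uu\cdots uu\,c_ma_m$ formed from their candidates.

Set $K=|\mathcal D_1|+J$.

**Step ①.** *An optimal vocabulary consists of the characters, the strings of $\mathcal D_1$, and $J$ encoded candidates.*

Every such vocabulary is built by a valid sequence of $K$ merges, and it has the least possible cost on $\mathcal D_1$. An optimal vocabulary thus contains $\mathcal D_1$. Each string of $\mathcal D_2$ then costs $1$ if it is in the vocabulary, and $2$ otherwise. The remaining $J$ subwords must therefore be encoded candidates, which we call *chosen*.

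In such a vocabulary, a subword that crosses a codeword boundary contains $11$. It thus encodes two letters, and it covers exactly the two codewords at that boundary. Hence $\kappa(w)$ costs $|w|$ minus the largest number of disjoint adjacent pairs of $w$ whose encodings are in the vocabulary.

**Step ②.** *Exactly one candidate of each block is chosen.*

Let $\chi,\chi'\in\{0,1\}$ indicate whether $ca$ and $c'a'$ are chosen. The word $c\,a\,u\,c'a'$ costs $3$ if either is chosen, and $4$ otherwise. Its cost is thus $4-\chi-\chi'+\chi\chi'$. If block $j$ has $n_j$ chosen candidates, then $\mathcal D_3$ costs

$$4|\mathcal D_3|-(T-1)J+\sum_{j=1}^J\binom{n_j}{2}.$$

Since $\sum_j n_j=J$, this is minimal exactly when every $n_j=1$. The vocabularies that lexicographically minimise the first three costs therefore correspond to the assignments.

**Step ③.** *The cost on $\mathcal D_4$ counts satisfied clauses.*

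A word of $\mathcal D_4$ has $4m-2$ letters. They can all be paired exactly when all its $m$ candidates are chosen, which gives cost $2m-1$. Otherwise, the pairs $au$ and $uc$ give cost $2m$. Among the words of one clause, exactly one has all its candidates chosen if the assignment satisfies the clause, and none does otherwise.

The optimal total cost is thus an explicitly computable number minus the largest number of simultaneously satisfiable clauses. For fixed $k$, the reduction runs in polynomial time, and $K=J+O(\sqrt{JT})$ satisfies Eq. (2). For $\varepsilon\in(0,1)$, a $(K!)^{1-\varepsilon}\mathrm{poly}(n)$-time algorithm would therefore solve $k$-SAT in time $2^{(1-\varepsilon+o(1))N}$ for every $k$, contradicting SETH. ∎
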